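# ON UNIMODAL WEIGHT FUNCTIONS AND THE UNIFORM COMPLETE CONVERGENCE OF CENTERED MULTIVARIATE DENSITY ESTIMATES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\hat f_n$ be the kernel estimate of a possibly unbounded density $f$ on $R^k$, with weight function $W$ and bandwidths $b_1(n),\dots,b_k(n)\to0$ whose product is $v_n$. Cheng and Taylor proved that $\|\hat f_n-E\hat f_n\|_\infty\to0$ completely if $nv_n^2>n^\delta$, under a moment condition on $f$ and a smoothness condition on $W$. Here smoothness is replaced by unimodality: $W$ is bounded and has compact support and convex level sets. For $k\ge3$, convergence holds for all such $W$ and all product densities if and only if $\liminf nv_n^k>0$. For $k\ge4$, it holds for all such $W$ and all elliptically symmetric densities if and only if $\liminf nv_n^{k-1}>0$. For arbitrary densities and $k\ge3$, no bandwidths suffice. The counterexamples can be taken with continuous $W$. The main tool is geometric: if $m$ points in general position are shattered by the translates of a convex set, then all but $O(\log m)$ of them have a projection to $R^{k-1}$ which is in convex position.

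*Key words and phrases:* Unimodal weight function, bandwidth sequences, complete convergence, translates of a convex body.

## 1. Introduction

Let $X_1,X_2,\dots$ be independent random vectors in $R^k$ with density $f$. Let $D_n$ be the diagonal matrix of positive bandwidths $b_1(n),\dots,b_k(n)$, all tending to zero, and let $v_n=\det D_n$. The estimate of $f$ is

$$\hat f_n(x)=\frac1{nv_n}\sum_{i=1}^nW\big(D_n^{-1}(x-X_i)\big).\tag{1.1}$$

Cheng and Taylor [3] derive uniform consistency from the statement

$$\|\hat f_n-E\hat f_n\|_\infty\to0\quad\text{completely},\tag{1.2}$$

which means that $\sum_nP[\|\hat f_n-E\hat f_n\|_\infty>\epsilon]<\infty$ for all $\epsilon>0$. Their Lemmas 1 and 2 give (1.2) when $W$ has compact support and a sufficiently small modulus of continuity, $f$ has a moment of positive order, and

$$nv_n^2>n^\delta\quad\text{eventually, for some }\delta>0.\tag{1.3}$$

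The density need not be bounded or continuous. On the line, Nadaraya's integration by parts [11] gives the same conclusion for weight functions of bounded variation, and so for all unimodal ones. This paper determines how far unimodality can replace smoothness when $k\ge2$.

DEFINITION. A Borel function $W:R^k\to[0,1]$ with compact support is *unimodal* if $\{W>t\}$ is convex for every $t\ge0$.

The usual normalization $\int W=1$ only multiplies (1.1) by a constant. Three classes of densities are considered:

- $\mathcal A$, all densities;
- $\mathcal P$, products of $k$ univariate densities;
- $\mathcal E$, elliptically symmetric densities, that is, invertible affine images of densities depending only on $|x|$.

For $k\ge3$, attach to these classes the exponents

$$\kappa(\mathcal A)=\infty,\qquad\kappa(\mathcal P)=k,\qquad\kappa(\mathcal E)=k-1,\qquad\gamma=1-1/\kappa.\tag{1.4}$$

With independent symmetric signs $\varepsilon_i$, put

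$$Z_n(W,f)=\sup_x\Big|\sum_{i=1}^n[W(x-X_i)-EW(x-X_i)]\Big|,\qquad R_n(W,f)=E\sup_x\Big|\sum_{i=1}^n\varepsilon_iW(x-X_i)\Big|.$$

Let $\rho_n(\mathcal F)$ be the supremum of $EZ_n/n$ over unimodal $W$ and $f\in\mathcal F$. Note that $W\circ D_n^{-1}$ is unimodal whenever $W$ is, and that $nv_n\|\hat f_n-E\hat f_n\|_\infty=Z_n(W\circ D_n^{-1},f)$.

It will be shown that $\rho_n$ has exact order $n^{-1/\kappa}$ when $\kappa>2$. When $2<\kappa<\infty$, the condition $\liminf nv_n^\kappa>0$ is necessary and sufficient for (1.2) to hold for all unimodal $W$ and all $f$ in the class. Both results rest on a description, in Theorem 1, of the sets which translates of a convex set can shatter.

A family of sets *shatters* a finite set $A$ if every subset of $A$ is the trace on $A$ of a member. Points of $R^k$ are in *general position* if any $k+1$ or fewer are affinely independent. A list of points is in *convex position* if none lies in the convex hull of the others. It is in *weakly convex position* if for each point $p$ there is $u\ne0$ with $\langle u,q-p\rangle\le0$ for all $q$ in the list. Orthogonal projection onto $\theta^\perp\cong R^{k-1}$ is denoted by $\pi_\theta$, and projected points are listed with multiplicity.

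The following standard facts will be used.

(a) Symmetrization [9] gives $EZ_n\le2R_n$ and $R_n\le2EZ_n+\sqrt n$.

(b) The expected supremum of a family of sums $|\sum\varepsilon_ia_i|$ does not increase if the $i$th terms are multiplied by a fixed number in $[-1,1]$, and in particular if they are deleted [9].

(c) The bounded differences inequality [10] gives $P[|Z_n-EZ_n|\ge t]\le2\exp(-2t^2/n)$.

(d) The number of traces of a family on a finite set $A$ is at most the number of subsets of $A$ which it shatters [13].

Facts (a) and (c) hold for any class of $[0,1]$-valued functions. All suprema over translates are measurable once the probability space is completed. Unless otherwise stated, $c,C>0$ depend only on $k$ and may change from line to line.

## 2. Main results

The geometric lemmas come first. They are followed by upper bounds, lower bounds, and the conditions on the bandwidths. Throughout, $k\ge2$.

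LEMMA 1. *Let $A$ consist of $m\ge k+1$ points in general position, and suppose that the translates of a convex set shatter $A$. For each $k$-element subset of $A$, fix a nonzero linear form which is constant on it. Then there are $B\subset A$ with $|B|\ge m-C\log m$ and nonzero vectors $\theta,\theta^*$ such that*

(i) *$\pi_\theta B$ is in convex position;*

(ii) *$\pi_{\theta^*}B$ is in weakly convex position, and $k-1$ linearly independent fixed forms vanish at $\theta^*$.*

PROOF. Call the list of signs ($+$, $0$ or $-$) of the fixed forms at $\theta\neq0$ the *type* of $\theta$. An arrangement of $h$ hyperplanes has at most $Ch^k$ faces, so there are at most $m^C$ types.

For $p\in A$ and a $k$-element set $Q\subset A\setminus\{p\}$, let $\Gamma(p,Q)$ be the closed cone generated by $Q-p$. This cone is simplicial, and each of its facets lies in the kernel of a fixed form. Hence the type of $\theta$ determines whether $\theta\in\Gamma(p,Q)$ and whether $-\theta\in\Gamma(p,Q)$.

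For $S\subset A$, choose translates $K_1$ and $K_2=K_1+\theta_S$ with traces $S$ and $A\setminus S$. Then $\theta_S\ne0$, and

$$\begin{aligned}p\notin S,\ Q\subset S&\ \Longrightarrow\ \theta_S\notin\Gamma(p,Q),\\ p\in S,\ Q\subset A\setminus S&\ \Longrightarrow\ -\theta_S\notin\Gamma(p,Q).\end{aligned}\tag{2.1}$$

Indeed, if the first implication failed, then $p+s\theta_S\in\operatorname{conv}Q\subset K_1$ for some $s>0$. Also $p-\theta_S\in K_1$, because $p\in K_2$. Convexity would give $p\in K_1$, which is false. Exchanging $K_1$ and $K_2$ gives the second implication.

For each type, choose a maximal family of disjoint sets $\{p\}\cup Q$ such that $\Gamma(p,Q)$ contains $\theta$ or $-\theta$. Suppose that the family has $r$ members. If $\theta_S$ has this type, then (2.1) excludes one of the $2^{k+1}$ possible traces of $S$ on each member. So at most $2^m(1-2^{-k-1})^r$ sets $S$ produce this type. There are $2^m$ sets $S$, and therefore some type has $r\le C\log m$.

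Fix this type, and let $B$ consist of the points outside its family. If $|B|\le k$, replace $B$ by a single point and enlarge $C$. Otherwise, let $\theta$ have this type, and suppose that $\pi_\theta p\in\operatorname{conv}\pi_\theta(B\setminus\{p\})$ for some $p\in B$. Carathéodory's theorem gives a $k$-element set $Q\subset B\setminus\{p\}$ and a real $s$ with $p+s\theta\in\operatorname{conv}Q$. General position forces $s\ne0$, which contradicts maximality. Thus (i) holds for every $\theta$ of this type.

The closure of the set of these $\theta$ is a nonzero polyhedral cone. It contains no line, since the fixed forms have no common zero except $0$. Let $\theta^*$ span an extreme ray. Then $k-1$ independent fixed forms vanish at $\theta^*$. By (i), each $p\in B$ has a unit vector $u\perp\theta$ with $\langle u,q-p\rangle\le0$ for all $q\in B$. Letting $\theta\to\theta^*$ and using compactness gives (ii). ∎

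The next construction extends an idea of Naszódi and Taschuk [12], who place copies of a configuration along a parabola.

LEMMA 2. *Let $Q_1,\dots,Q_N$ be nonempty compact sets, $\mathcal S$ a family of subsets of $\{1,\dots,N\}$, and $\theta,e$ linearly independent vectors. Suppose that whenever $S\in\mathcal S$ and $i\notin S$ there is a linear form $\phi$ with*

$$\phi(\theta)=0,\qquad\phi(e)>0,\qquad\min_{Q_i}\phi>\max_{Q_j}\phi\quad(j\in S).\tag{2.2}$$

*Then there are a convex body $K=-K$ and vectors $t_S$, $S\in\mathcal S$, such that*

$$Q_i+t_S\subset K\quad(i\in S),\qquad(Q_i+t_S)\cap K=\emptyset\quad(i\notin S).\tag{2.3}$$

PROOF. List $\mathcal S$ as $S_1,\dots,S_L$, and normalize each $\phi$ by $\phi(e)=1$. Take a linear form $\eta$ with $\eta(\theta)=1$ and $\eta(e)=0$. If $\phi$ belongs to the pair $(i,S_s)$, put $\psi=\phi+2s\eta/T$. For large $T$, these finitely many forms still satisfy the last inequality in (2.2).

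Let $B_0$ be a closed ball about $0$ containing all the $Q_i$, and take $\Lambda>2\max_{B_0}|\psi|$ for every $\psi$. Define

$$t_r=t_{S_r}=\Lambda\big(Tr\theta+(L^2+1-r^2)e\big).$$

Let $K$ be the convex hull of $B_0$ and the sets $\pm(Q_j+t_r)$ with $j\in S_r$, $1\le r\le L$. The form $\psi$ belonging to $(i,S_s)$ satisfies

$$\psi(t_r)=\Lambda\big(L^2+1+s^2-(r-s)^2\big)\ge\Lambda.$$

So $\psi\le\psi(t_s)-\Lambda$ at $0$, at every $-t_r$, and at every $t_r$ with $r\ne s$. Together with (2.2), this gives $\max_K\psi<\min_{Q_i+t_s}\psi$. ∎

THEOREM 1. *Let $A\subset R^k$ be finite, nonempty and in general position. Let $s(A)$ be the largest size of a subset shattered by the translates of some convex set. Let $p(A)$ be the largest size of a subset $B$ such that $\pi_\theta B$ is in convex position for some $\theta\neq0$. Then*

$$\tfrac12p(A)\le s(A)\le p(A)+C\log(2p(A)).$$

PROOF. Lemma 1 gives $s(A)\le k$ or $s(A)\le p(A)+C\log s(A)$, and the upper bound follows.

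If $\pi_\theta B$ is in convex position, each point of $B$ is the unique maximizer on $B$ of a nonzero form vanishing at $\theta$. Choose $e$ at which none of these forms vanishes. After replacing $e$ by $-e$ if necessary, at least half of them are positive at $e$. Apply Lemma 2 to the corresponding points. ∎

The following volume estimate is known for orthants (see Brightwell [2]).

LEMMA 3. *Let $\Gamma$ be a nonempty open cone in $R^d$, $d\ge2$. The set of $(\xi_1,\dots,\xi_m)\in([-1,1]^d)^m$ with $\xi_j-\xi_i\notin\Gamma$ for all $i\ne j$ has measure at most $C_\Gamma^m(m!)^{-1/(d-1)}$.*

PROOF. Use orthonormal coordinates $\xi=(h,z)\in R^{d-1}\times R$ whose positive $z$-axis lies in $\Gamma$. The condition implies $|z_i-z_j|\le L|h_i-h_j|$, with $L$ depending on $\Gamma$.

Fix $h_1,\dots,h_m$, which lie in a ball of radius $\sqrt d$. Among any $j\ge2$ of them, two are within distance $Cj^{-1/(d-1)}$. Remove one of such a pair repeatedly. This yields an ordering in which the $j$th point is within $Cj^{-1/(d-1)}$ of an earlier one. Integrate the $z$-coordinates in reverse order, and then the $h$-coordinates. ∎

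LEMMA 4. *Let $d\ge2$. Suppose that $m$ independent points of $R^d$ have as their common law either* (i) *a product density, or* (ii) *the orthogonal projection of a spherically symmetric density on $R^{d+1}$. Then they are in weakly convex position with probability at most $C^m(m!)^{-1/(d-1)}$, where $C$ depends only on $d$.*

PROOF. Points in weakly convex position will be divided into $J=J(d)$ classes. For each class, a fixed map will carry the law into a measure on $[-1,1]^d$ with density at most $C$, and the images of its points will satisfy the condition of Lemma 3 for a fixed cone. This suffices: there are $J^m$ assignments to classes, different classes in a given assignment involve independent points, and $m!\le J^m\prod m_j!$ when $\sum m_j=m$.

Let $u$ be the supporting vector at the point $x$. Below, zero is given the sign $+$.

(i) Classify $x$ by the signs of the coordinates of $u$. Map it to $(F_1(x_1),\dots,F_d(x_d))$, where the $F_j$ are the marginal distribution functions. The image law is uniform. If the image of $x'$ minus the image of $x$ were in the open orthant with these signs, then $\langle u,x'-x\rangle>0$, a contradiction.

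(ii) Let $F$ be the distribution function of $r=|x|$. One has $r=R\cos\varphi$, where $R$ is the radius before projection. The latitude $\varphi\in[0,\pi/2]$ is independent of $R$, and its density is at most some $C_0=C_0(d)\ge1$.

Since $\cos(\varphi+\vartheta)\le\cos\varphi\cos\vartheta$, the latitudes with $t\cos\vartheta\le R\cos\varphi\le t$ form an interval of length at most $\vartheta$. Thus $F(t)-F(t\cos\vartheta)\le C_0\vartheta$ for $0\le\vartheta\le\pi/2$. As $C_0\geq 1$, it follows for every $\vartheta\ge0$ that

$$F(r')-F(r)>C_0\vartheta\ \Longrightarrow\ r'\cos\vartheta>r.\tag{2.4}$$

First classify $x$ by the index and sign of a coordinate of largest modulus. After relabeling, $x=y(1,w)$ with $y>0$ and $w\in[-1,1]^{d-1}$. Map $x$ to $(w,F(r))$. The direction of $x$ is uniform and independent of $r$, and $F$ is continuous, so the image measure has density at most $C$.

Write $u=\alpha x+(\tau_0,\tau)$ with $(\tau_0,\tau)\perp x$. Then $\tau_0=-\langle\tau,w\rangle$, so $(\alpha,\tau)\ne0$. Classify $x$ further by the signs $\sigma_0,\dots,\sigma_{d-1}$ of $\alpha,\tau_1,\dots,\tau_{d-1}$. Let $x'=y'(1,w')$ be another point of the class, with $r'=|x'|$. Its angle $\vartheta$ with $x$ is at most $|w'-w|$, and

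$$\langle u,x'-x\rangle=\alpha r(r'\cos\vartheta-r)+y'\langle\tau,w'-w\rangle.\tag{2.5}$$

Suppose that the difference of the images lies in the open cone defined by

$$\sigma_j(w_j'-w_j)>0\quad(1\le j<d),\qquad\sigma_0(F(r')-F(r))>C_0|w'-w|.$$

Then $\sigma_0(r'\cos\vartheta-r)>0$. This follows from (2.4) if $\sigma_0=+$, and from $r'<r$ otherwise. Hence (2.5) is positive, a contradiction. ∎

LEMMA 5. *Let $W$ be unimodal and $n\ge1$. Then*

$$R_n(W,f)\le\begin{cases}C\sqrt n,&k=2,\ f\in\mathcal A,\\ C\sqrt n\log(2n),&k=3,\ f\in\mathcal E,\\ Cn^\gamma,&k\ge3,\ f\in\mathcal P,\ \text{ or }\ k\ge4,\ f\in\mathcal E.\end{cases}$$

PROOF. Since $W=\int_0^11_{\{W>t\}}\,dt$, it suffices to treat the translates of one convex set. Let $\gamma$ be as in (1.4), and put $\gamma=1/4$ if $k=2$. The first step is to show that

$$P[X_1,\dots,X_m\text{ are shattered}]\le C^m(m!)^{1-1/\gamma}.\tag{2.6}$$

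The sample is almost surely in general position. If $k=2$, then $p(A)\le2$ in Theorem 1, so shattered sets have bounded size. If $f\in\mathcal P$, shattered points are in convex position, and Lemma 4(i) applies with $d=k$.

If $f\in\mathcal E$, an affine map reduces the problem to the spherical case, and $m$ may be assumed large. By Lemma 1(ii), there are $k-1$ sets of $k$ indices whose points determine a direction $\theta^*$. There are also $m'=m-\lceil C\log m\rceil$ other indices whose points project along $\theta^*$ into weakly convex position. All these indices can be chosen in at most $m^{k^2}2^m$ ways. For each choice, condition on the points determining $\theta^*$ and apply Lemma 4(ii) with $d=k-1$. Since $m!/m'!\le m^{C\log m}\le C^m$, this proves (2.6).

Let $\Delta_m$ be the number of traces on $X_1,\dots,X_m$. By (d) and (2.6),

$$E\Delta_m\le\sum_{j\ge0}\frac{(Cm)^j}{(j!)^{1/\gamma}}\le\Big(\sum_{j\ge0}\frac{(Cm)^{\gamma j}}{j!}\Big)^{1/\gamma}\le\exp(Cm^\gamma).\tag{2.7}$$

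The rest is chaining, with a subsampling argument in the manner of Dudley [5]. Given $X_1,\dots,X_n$, regard the traces as a family $\mathcal T$ of subsets of $\{1,\dots,n\}$. Let $\bar\Delta_m$ be the mean number of traces of $\mathcal T$ on a uniformly chosen $m$-element subset, and put

$$H=\max_{1\le m\le n}m^{-\gamma}\log(2\bar\Delta_m)\ge\log2.$$

Since $E\bar\Delta_m=E\Delta_m$, Markov's inequality and (2.7) give $P[H>C+t]\le\sum_m\exp(-tm^\gamma)$. Thus $EH\le C$.

Let $\mathcal T_m$ be a maximal subfamily of $\mathcal T$ whose members differ pairwise in more than $nHm^{\gamma-1}$ places, and let $M=|\mathcal T_m|$. Two distinct members agree on the random subset with probability at most $\exp(-Hm^\gamma)\le1/(2\bar\Delta_m)$. The number of traces of $\mathcal T_m$ on that subset is $\sum_{T\in\mathcal T_m}1/N_T$, where $N_T$ counts the members agreeing there with $T$. By Jensen's inequality,

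$$\bar\Delta_m\ge\frac{M}{1+M/(2\bar\Delta_m)}.$$

Hence $M\le2\bar\Delta_m\le\exp(Hm^\gamma)$. Also $|\mathcal T|\le\exp(Hn^\gamma)$.

Let $J=\lfloor\log_2n\rfloor$. Link each member of $\mathcal T$ to a nearest member of $\mathcal T_{2^J}$. For $j<J$, link each member of $\mathcal T_{2^{j+1}}$ to a nearest member of $\mathcal T_{2^j}$. For $m=2^j$, at most $\exp(H(2m)^\gamma)$ links end in $\mathcal T_m$, and each changes at most $nHm^{\gamma-1}$ places.

The expected maximum of $N$ absolute sums of at most $r$ independent signs is at most $\sqrt{2r\log(2N)}$. These links therefore contribute at most $CH\sqrt n\,m^{\gamma-1/2}$, and the members of $\mathcal T_1$ contribute at most $CH\sqrt n$. Consequently

$$R_n\le C\sqrt n\sum_{j=0}^J2^{j(\gamma-1/2)},$$

which gives all three bounds. ∎

The next lemma supplies the extremal configurations.

LEMMA 6. *Let $k\ge3$, $n\ge1$ and $\mathcal F\in\{\mathcal A,\mathcal P,\mathcal E\}$. There are a compactly supported $f\in\mathcal F$, disjoint compact sets $Q_1,\dots,Q_N$, a convex body $K=-K$ and vectors $t_S$ such that (2.3) holds for all $S\subset\{1,\dots,N\}$, and*

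$$\sum_i\min\{1,nP[X_1\in Q_i]\}\ge cn^\gamma.\tag{2.8}$$

*For $\mathcal E$, the density is spherically symmetric about the origin.*

PROOF. By Lemma 2, it suffices to verify (2.2) and (2.8). Take $e=e_1$, the first coordinate vector.

*The class $\mathcal E$.* Let $\theta=e_k$ and $M=\lceil n^{1/(k-1)}\rceil$. Choose $N\ge cM^{k-2}$ unit vectors $u_i\perp\theta$ with positive first coordinates and mutual distances at least $3/M$. Put

$$Q_i=\{x:|x|\le1,\ \langle u_i,x\rangle\ge1-M^{-2}\}.$$

Each cap $Q_i$ lies within $\sqrt2/M$ of $u_i$, so the caps are disjoint. Therefore $\phi=\langle u_i,\cdot\rangle$ satisfies (2.2). Let $f$ be uniform on the shell $1-\frac12M^{-2}\le|x|\le1$. A point of the shell whose angle with $u_i$ is at most $1/M$ belongs to $Q_i$. Hence $P[X_1\in Q_i]\ge cM^{-(k-1)}$, and (2.8) follows.

*The class $\mathcal P$.* Choose $\theta_1,\dots,\theta_{k-1}>0$ with $\theta_1/\theta_2$ irrational, which is possible because $k\ge3$. Put $\theta_k=\sum_{j<k}\theta_j$ and

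$$\lambda(x)=\sum_{j<k}x_j-x_k,\qquad q(x,y)=\sum_{j<k}\frac{x_jy_j}{\theta_j}-\frac{x_ky_k}{\theta_k}.$$

Then $\lambda(\theta)=0$ and $q(x,\theta)=\lambda(x)$. If $\lambda(x)=0$, the Cauchy–Schwarz inequality gives $q(x,x)\ge0$, with equality only for multiples of $\theta$. No nonzero integer vector is such a multiple.

Let $M=\lceil n^{1/k}\rceil$. Consider the $M^{k-1}$ integer vectors $a$ with $1\le a_j\le M$ for $j<k$ and $\lambda(a)=0$. For small $\delta>0$, define

$$x(a)=\big(a_j-\delta a_j^2/\theta_j\big)_{j\le k},\qquad\phi_a=\lambda+2\delta q(a,\cdot).$$

Then $\phi_a(\theta)=0$, $\phi_a(e)>0$ and $\lambda(x(a))=-\delta q(a,a)$. For $a'\ne a$ and $\delta$ sufficiently small,

$$\phi_a(x(a))-\phi_a(x(a'))=\delta\,q(a-a',a-a')+O(\delta^2)>0.$$

Thus (2.2) holds for sufficiently small congruent cubes $Q_a$ centered at the points $x(a)$.

All these points belong to the product of the sets $\{i-\delta i^2/\theta_j:1\le i\le kM\}$, $j\le k$. Let $f$ be uniform on the union of the cubes of the same small size about all points of this product. Then $f\in\mathcal P$ and $P[X_1\in Q_a]=(kM)^{-k}$, which gives (2.8).

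*The class $\mathcal A$.* Use the preceding construction with $M=n$, and let $f$ be uniform on $\bigcup_aQ_a$. The sum in (2.8) is then $n$. ∎

Lemma 6 will be applied as follows. Suppose that $W$ is even, that $W=\alpha$ on $Q_i+t_S$ for $i\notin S$, and that $W\ge\alpha+\beta$ there for $i\in S$, where $\beta>0$. Then, for any density,

$$R_n\ge\frac\beta4\sum_i\min\{1,nP[X_1\in Q_i]\}.\tag{2.9}$$

To see this, condition on the sample and use (b) to retain one observation from each occupied $Q_i$. Evaluate the sum at $x=-t_S$, where $S$ lists the cells whose retained sign is positive. The constant $\alpha$ contributes mean zero, so the sum has mean at least $\beta/2$ times the number of occupied cells. Finally, $Q_i$ is occupied with probability at least $\frac12\min\{1,nP[X_1\in Q_i]\}$.

THEOREM 2. *Let $\mathcal F\in\{\mathcal A,\mathcal P,\mathcal E\}$, and let $n$ be sufficiently large in terms of $k$.*

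(i) *If $k=2$, then $cn^{-1/2}\le\rho_n(\mathcal F)\le Cn^{-1/2}$.*

(ii) *If $k\ge3$ and $\kappa(\mathcal F)>2$, then $cn^{-1/\kappa}\le\rho_n(\mathcal F)\le Cn^{-1/\kappa}$.*

(iii) *If $k=3$, then $cn^{-1/2}(\log n)^{3/4}\le\rho_n(\mathcal E)\le Cn^{-1/2}\log n$.*

PROOF. The upper bounds follow from Lemma 5 and (a), the case $\kappa=\infty$ being trivial. For the lower bound in (i), use the standard normal density and the indicator of a disk of probability $1/2$. For (ii), combine (2.8), (2.9) with $W=1_K$, and (a).

The lower bound in (iii) uses Shor's theorem on up-right matching [15]. In the form given by Hall's marriage theorem, it states that independent uniform points $U_i$ of the unit square satisfy

$$E\sup_L\Big|\sum_{i\le N}\varepsilon_i1_L(U_i)\Big|\ge c\sqrt N(\log N)^{3/4},\tag{2.10}$$

where $L$ ranges over the lower sets for the coordinatewise order.

Let $X$ have a uniform direction and an independent radius. The radius is uniform on $[T^j,2T^j]$, where $j$ is uniform on $\{1,\dots,M\}$ and $T>2$. Let $F$ be its distribution function. Conditionally on the cone $\Omega=\{0\le x_2\le x_1,\ |x_3|\le x_1\}$, let $G$ be the distribution function of the slope $x_2/x_1$. It is continuous and strictly increasing on $[0,1]$, and $(G(x_2/x_1),F(|x|))$ is conditionally uniform on the square. For $1\le i,j\le M$, put

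$$Q_{ij}=\Big\{x\in\Omega:\ \frac{i-1+1/M}{M}\le G(x_2/x_1)\le\frac iM,\quad T^j\le|x|\le2T^j\Big\}.$$

The form $x_2-G^{-1}((i-1)/M)x_1$ is at least $c_MT^j$ on $Q_{ij}$, where $c_M>0$ depends only on $M$. On $Q_{i'j'}$ it is at most $0$ if $i'<i$, and at most $2T^{j-1}$ if $j'<j$. For $T>2/c_M$, Lemma 2 therefore applies with $\theta=e_3$, $e=e_2$, and $\mathcal S$ the lower sets of $\{1,\dots,M\}^2$.

Let $M\to\infty$ with $n$ fixed. With probability tending to one, the observations in $\Omega$ occupy cells in distinct rows and columns. Every lower set of their images is then cut out by a translate of $K$. Their number is binomial, with a fixed positive success probability. Now (b), (2.10) and (a) give the result. ∎

These worst-case bounds lead to an exact condition for a fixed weight function and a fixed density.

THEOREM 3. *Let $\mathcal F=\mathcal P$ and $\kappa=k\ge3$, or let $\mathcal F=\mathcal E$ and $\kappa=k-1\ge3$.*

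(i) *If $\liminf nv_n^\kappa>0$, then (1.2) holds for every unimodal $W$ and every $f\in\mathcal F$.*

(ii) *If $\liminf nv_n^\kappa=0$, there are a continuous, even, unimodal $W$, a compactly supported $f\in\mathcal F$, and integers $n_l\to\infty$ such that $\|\hat f_{n_l}-E\hat f_{n_l}\|_\infty\to\infty$ almost surely.*

*For $\mathcal F=\mathcal A$ and $k\ge3$, the conclusion of* (ii) *holds for all bandwidth sequences tending to zero.*

PROOF. (i) For some $a>0$, eventually $nv_n\ge an^\gamma$. Fix $J$, and divide $R^k$ into $J$ sets $H_j$ of probability $1/J$. For $\mathcal P$, use slabs between quantiles of the first coordinate. For $\mathcal E$, use shells between quantiles of the elliptical radius. The conditional density on each $H_j$ belongs to $\mathcal F$.

Write $Z_n=Z_n(W\circ D_n^{-1},f)$, and let $Z_{nj}$ be the corresponding centered supremum for the functions $W(D_n^{-1}(x-\cdot))1_{H_j}$. For large $n$, the support of each $W(D_n^{-1}(x-\cdot))$ meets at most two of the $H_j$. Hence $Z_n\le2\max_jZ_{nj}$.

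Symmetrize, and condition on which observations fall in $H_j$. Lemma 5 and Jensen's inequality give $EZ_{nj}\le C(n/J)^\gamma$. By (c), for large $n$,

$$P\Big[\|\hat f_n-E\hat f_n\|_\infty>\frac{2(C+1)}{aJ^\gamma}\Big]\le2J\exp(-2J^{-2\gamma}n^{2\gamma-1}).$$

This is summable because $\gamma>1/2$, and $J$ is arbitrary.

(ii) In each case, including $\mathcal A$, one can choose increasing integers $n_l$ with

$$4^{-kl}n_l^\gamma\ge n_lv_{n_l}+\sqrt{n_l}.\tag{2.11}$$

Functions $U_l$, each equal to $1$ near the origin, are now constructed inductively, starting from $U_0\equiv1$. Take the objects $f_l,Q_i,K,t_S$ of Lemma 6 for $n=n_l$, and put $D=D_{n_l}$. Contract all of them by a common scalar, so that $f_l$ is supported in $[-1,1]^k$ and so that $D^{-1}K$ and all the sets $D^{-1}(Q_i+t_S)$ lie in the interior of $\{U_{l-1}=1\}$. Put

$$U_l(x)=\big(1-\operatorname{dist}(x,D^{-1}K)/\delta_l\big)_+.$$

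Here $\delta_l>0$ is so small that $U_l$ vanishes outside $\{U_{l-1}=1\}$ and on $D^{-1}(Q_i+t_S)$ whenever $i\notin S$.

Let $W=\sum_{l\ge1}2^{-l}U_l$. This function is continuous and even, and has compact support. By the nesting, each set $\{W>t\}$ with $0\le t<1$ is a level set of a single $U_l$, and is therefore convex. At stage $l$, the function $W\circ D^{-1}$ satisfies the hypothesis of (2.9) with $\alpha=1-2^{1-l}$ and $\beta=2^{-l}$.

For $\mathcal A$ and $\mathcal E$, let $f=\sum_l2^{-l}f_l$. For $\mathcal P$, let $f(x)=\prod_j\sum_l2^{-l}f_{lj}(x_j)$, where the $f_{lj}$ are the marginals of $f_l$. In every case $f\in\mathcal F$, its support is compact, and $f\ge2^{-kl}f_l$.

For $n=n_l$, relations (2.8), (2.9), (a) and (2.11) give

$$EZ_n\ge c\,2^{-(k+1)l}n^\gamma-\sqrt n\ge c\,2^{(k-1)l}(nv_n+\sqrt n)-\sqrt n.$$

By (c) and the Borel–Cantelli lemma, almost surely $Z_{n_l}\ge EZ_{n_l}-l\sqrt{n_l}$ for all large $l$. Thus $Z_{n_l}/(n_lv_{n_l})\to\infty$. ∎

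COROLLARY 1. *Let $k\ge2$. Condition (1.3) implies (1.2) for all unimodal $W$ and all $f\in\mathcal F$ exactly when $k=2$, or when $k=3$ and $\mathcal F=\mathcal E$. In these cases it suffices that $nv_n^2/\log n\to\infty$ and $nv_n^2/(\log n)^2\to\infty$, respectively.*

PROOF. In the two stated cases, Lemma 5 gives $EZ_n=o(nv_n)$, and (c) gives summability. In all other cases, apply Theorem 3 with $v_n=n^{-2/5}$. ∎

If continuity is not required, a single uniform kernel serves for all bandwidths.

COROLLARY 2. *For each $k\ge3$ there is one convex body $K=-K$ such that, for $\mathcal P$ and $\mathcal A$, the divergence in Theorem 3 can always be obtained with $W=1_K$.*

PROOF. Choose pairwise disjoint caps $\pm\Omega_n$, $n\ge1$, of the unit ball, whose axes $u_n$ have no zero coordinate. Let $B_n$ be a closed ball in the interior of $\Omega_n$. Any form sufficiently near $\langle u_n,\cdot\rangle$ strictly separates $B_n$ from the part of the unit ball outside $\Omega_n$.

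In Lemma 6, for $\mathcal P$ and $\mathcal A$, the separating forms $\psi$ of Lemma 2 can be made arbitrarily close to $\lambda$, by taking $\delta$ small and $T$ large. Take the construction with $M=n$, and apply a diagonal map which carries $\lambda$ to $\langle u_n,\cdot\rangle$. Then contract it until its product grid of cubes lies in $[-1,1]^k$ and a common translate of its body $K_n$ and its sets $Q_a+t_S$ lies in $B_n$. Make this translation of $K_n$ and the $t_S$.

Let $K$ be the closed convex hull of all the $\pm K_n$. The same forms show that $K$ satisfies (2.3) for every $M$ at once. Both classes are invariant under diagonal maps. So the proof of Theorem 3(ii) applies with $\beta=1$, when the cells and the density at stage $l$ are replaced by their images under $D_{n_l}$. ∎

The numerator of the regression estimate, treated in Lemma 4 of [3], behaves in the same way.

COROLLARY 3. *Let $(X_i,Y_i)$ be independent and identically distributed with $Y_i$ bounded, and put $\hat h_n(x)=(nv_n)^{-1}\sum_iY_iW(D_n^{-1}(x-X_i))$. Under the hypotheses of Theorem 3(i), or the sufficient conditions of Corollary 1, $\|\hat h_n-E\hat h_n\|_\infty\to0$ completely.*

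PROOF. Assume $|Y_i|\le1$. After symmetrization, (b) removes the factors $Y_i$. Inequality (c) holds with exponent $-t^2/(2n)$. The proofs are otherwise unchanged. ∎

## 3. Comparisons and examples

A unimodal weight function has variation at most $2$ on every line. Hence, for $k\ge3$, Nadaraya's condition cannot be extended by requiring bounded variation along lines. With $v_n=n^{-2/5}$, the examples of Theorem 3 satisfy, after normalization, every hypothesis of Lemma 1 of [3] except the one on the modulus of continuity. That hypothesis therefore cannot be replaced by continuity, symmetry and unimodality together.

Later uniform bounds, such as those of Giné and Guillou [7], Einmahl and Mason [6] and Portier [14], assume that the kernel generates a class of Vapnik–Chervonenkis (VC) type. So do Kim, Shin, Rinaldo and Wasserman [8], who allow unbounded densities. Devroye and Wagner [4] allow Riemann integrable kernels under a much weaker bandwidth condition than (1.3), but their densities are uniformly continuous. The present results concern the centered estimate, for densities which may be unbounded and kernels which need not be of VC type.

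The closest geometric work is that of Naszódi and Taschuk [12]. They showed that translates of a planar convex body have VC dimension at most $3$, and that the dimension can be infinite in $R^3$. Theorem 2(i) and the case $\mathcal A$ of Theorem 2(ii) follow from their results. Theorem 1 goes further by determining, up to a constant factor, how much of any given set in general position can be shattered.

The upper bound for $\mathcal P$ uses only convexity and is essentially the familiar bound for lower sets. The new point is that the translates of one body attain it. The perturbed grid in Lemma 6 is similar in spirit to the construction of convexly independent subsets of Minkowski sums by Bílka et al. [1].

For $\mathcal E$, discrepancy bounds over all convex sets, such as those of Stute [16], cannot give the upper bound. If $f$ is uniform on a very thin spherical shell, the convex hull of the sample has empirical mass $1$ and probability near $0$. The rate $n^{-1/(k-1)}$ depends on the loss of one dimension in Lemma 1.

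As an example, let all bandwidths equal $n^{-p}$, $p>0$. Condition (1.3) reads $p<1/(2k)$. For unimodal weight functions, the exact conditions are $p\le1/k^2$ for product densities ($k\ge3$) and $p\le1/(k(k-1))$ for elliptically symmetric densities ($k\ge4$). Epanechnikov's bandwidth, discussed in [3], has $p=1/7$ when $k=3$. With this bandwidth, (1.2) holds for every unimodal weight function and every elliptically symmetric density, but it fails for the uniform kernel of Corollary 2 and some product density.

One case is not settled exactly. For elliptically symmetric densities in $R^3$, Theorem 2(iii) places the logarithmic factor between $(\log n)^{3/4}$ and $\log n$, and no necessary and sufficient bandwidth condition is claimed there.
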